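# The Exact Price in Bits of Fitting a ReLU Network on a Master–Worker Platform

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how many bits a master and $K$ workers must exchange, in both directions together, to recover the weights of a planted ReLU model to accuracy $\epsilon$. We determine the leading constant as $\epsilon\to0$, for ReLU networks of any width and depth and for almost every data set that identifies the weights. With $p$ weights the optimal cost is $(p+\Delta+o(1))\log_2(1/\epsilon)$, where $\Delta$ is an explicit integer determined by the activation patterns of the samples. A scheme that transmits no gradients attains this cost, and a Fourier argument shows that no interactive protocol does better. Next we turn to a single ReLU and prove a non-asymptotic trade-off between the two directions. The workers' messages can be cut to the length of the answer. The master's messages cannot be cut cheaply: each bit that it saves costs the workers about $m/2$ bits, where $m$ is the number of samples per worker.

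## 1 Introduction

When a nonlinear model is trained on many machines, moving numbers between the machines can take longer than computing them. Mousavi Kalan, Soltanolkotabi and Avestimehr [1] studied this difficulty for a single Rectified Linear Unit (ReLU). Their $n$ samples obey
$$y_i=\max(0,\langle w^*,x_i\rangle),\qquad x_i\in\mathbb R^d,$$
and are divided among $K$ workers. In every iteration a master sends the current model to the workers, and they reply with gradients compressed by the Quantized SGD (QSGD) scheme of [2]. For Gaussian features and $n\gtrsim d$, the iterates are shown there to converge geometrically. At that rate, each binary digit of accuracy moves on the order of $Kd$ numbers in each direction.

QSGD compresses only the messages from the workers (the *uplink*). It leaves the messages from the master (the *downlink*) alone. It is not obvious that either stream needs to be large, since the samples are consistent and redundant, and no worker is required to learn the answer. Must a worker be told the model in order to help fit it? What is the smallest possible cost of a digit of accuracy, and which direction has to bear it? How does the answer depend on the architecture and on which units are active on which samples?

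Our main contributions are the following.

- For any ReLU network we find the exact number of bits needed per digit of accuracy, in the limit of high accuracy. The answer is a formula in the ranks of certain Jacobians. The lower bound holds for all interactive protocols and for any continuous distribution of weights and features.
- For a single ReLU the optimal uplink is $d$ bits per digit for all workers together. In the regime of [1] the total is nevertheless of order $Kd$ bits per digit.
- We find the rate at which downlink bits can be exchanged for uplink bits for a single ReLU. This lower bound is non-asymptotic.

## 2 Algorithms: general protocols and Quantized Elimination

We first describe the class of algorithms to which our lower bounds apply. We then present the member of this class that attains them. Throughout, $\log$ has base 2 and $L=\log(1/\epsilon)$.

### 2.1 Protocols for fitting ReLU networks

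Let $\phi_w:\mathbb R^d\to\mathbb R$ be a feedforward ReLU network without biases, with trainable weights $w\in\mathbb R^p$. Any other weights are frozen. The labels are $y_i=\phi_{w^*}(x_i)$, where $w^*$ lies in a known compact set $\mathcal W$. We assume that the *instance* $(w^*,X)=(w^*,x_1,\dots,x_n)$ has a Lebesgue density. Worker $k$ holds the samples indexed by $I_k$, where the nonempty sets $I_1,\dots,I_K$ partition $\{1,\dots,n\}$. The master holds no data.

In each step of a *protocol* the master picks a worker, and one bit crosses their link. The direction of this bit is determined by the earlier bits on that link. A worker's bit is any measurable function of its data and of the history of its link, so workers learn nothing from timing. The master may use everything it has seen. Shared and private randomness are allowed, and computation and the number of rounds are unlimited.

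The protocol *succeeds* if the master halts with an output satisfying $\|\hat w-w^*\|_2\le\epsilon$. We write $U$ and $D$ for the total numbers of uplink and downlink bits. This is the usual coordinator model. A broadcast downlink is treated in the Appendix.

### 2.2 The deficiency of a set of samples

Fix the units that are active on $x_i$. The network is then linear in its input:
$$\phi_w(x_i)=\langle a_i(w),x_i\rangle ,$$
where the *slope* $a_i:\mathbb R^p\to\mathbb R^d$ is a polynomial map. For a set $T$ of samples define
$$\rho(T)=\dim\operatorname{span}\{\nabla a_{ij}(w^*):i\in T,\ j\le d\},\qquad r(T)=\dim\operatorname{span}\{\nabla_w\phi_{w^*}(x_i):i\in T\}.$$
Thus $\rho(T)$ counts the unknowns that appear in the equations of $T$, and $r(T)$ counts the independent equations. We call $\delta(T)=\rho(T)-r(T)\ge0$ the *deficiency* of $T$, and we set
$$\Delta=\min\Big\{\sum_{k=1}^K\delta(T_k)\ :\ T_k\subseteq I_k,\ \ r(T_1\cup\dots\cup T_K)=p\Big\}.\tag{2.1}$$
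If no such sets exist, then $\Delta=\infty$.

Call an instance *regular* if the activation patterns and all these ranks are constant in a neighborhood of it. They are determined by the signs of finitely many polynomials, so the regular instances form an open set of full measure. A polynomial minor that vanishes on an open set vanishes identically. Hence at a regular instance every rank takes its generic, largest value, and $\Delta$ depends only on the activation patterns and the partition.

### 2.3 Reducing the uplink via Quantized Elimination

The idea is that the master fills in $\delta(T_k)$ of the unknowns of worker $k$. The worker then solves its own equations for the rest.

Consider a regular instance with $\Delta<\infty$, and take sets $T_k$ attaining (2.1). Choose $\rho(T_k)$ entries of the slopes $(a_i)_{i\in T_k}$ with independent gradients. By the constant rank theorem, all other entries are locally smooth functions of these. Apply the implicit function theorem to $r(T_k)$ independent equations of $T_k$. This splits the chosen entries into $v_k(w)\in\mathbb R^{\delta(T_k)}$ and $e_k(w)\in\mathbb R^{r(T_k)}$, and puts the equations in the form
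$$e_k=\psi_k(v_k).$$
The function $\psi_k$ is smooth jointly in $v_k$ and in the data of worker $k$.

The Jacobian of $e_k(w)-\psi_k(v_k(w))$ at $w^*$ has the same row space as the label gradients of $T_k$. We can therefore keep exactly $p$ components over all workers, and stack them into a map
$$G(w)=e(w)-\psi(v(w)),\qquad G(w^*)=0,\qquad G'(w^*)\text{ invertible},\tag{2.2}$$
where $v=(v_1,\dots,v_K)\in\mathbb R^\Delta$.

We call these choices a *chart*. A chart remains valid for all nearby instances. The parties agree in advance on countably many dyadic cubes with disjoint interiors that cover these instances, each with a chart valid on a neighborhood of it. For a single ReLU, $v_k$ can be taken to be an initial block of coordinates of $w$, and $\psi_k$ is the affine map given by Gaussian elimination on the worker's samples with positive labels.

**Algorithm 1 (Quantized Elimination).** Let $b=\lceil\sqrt L\rceil$ and $\eta_t=2^{-tb}$. Integers are sent in a self-delimiting code.

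1. The workers send their data rounded to multiples of $\eta_3$. The master picks $w_2\in\mathcal W$ minimizing the largest residual on the rounded data. It announces a cube containing $w_2$ and the rounded features, and halts if there is none.
2. From the rounded data the master computes $A=\psi'(v(w_2))$ and $J=e'(w_2)-Av'(w_2)$.
3. For $t=2,\dots,\lceil L/b\rceil$:
   - The master rounds $v(w_t)$ to multiples of $\eta_t$, obtaining $\bar v_t$. It sends each worker its block of $\bar v_t-\bar v_{t-1}$, where $\bar v_1=0$.
   - The workers round the $p$ entries of $\psi(\bar v_t)$ to multiples of $\eta_{t+1}/b$, and send them modulo $b\eta_t$.
   - The master takes the representative $\tilde\psi_t$ nearest to $e(w_t)$ and sets
   $$w_{t+1}=w_t-J^{-1}\big[e(w_t)-\tilde\psi_t-A\,(v(w_t)-\bar v_t)\big].\tag{2.3}$$
4. The master outputs the last iterate.

## 3 Main results

### 3.1 The cost of fitting a ReLU network

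Our first result shows that Quantized Elimination is optimal, including the constant.

**Theorem 3.1.** *Consider the setting of Section 2.1, with the network, the partition and the distribution fixed.*

*(a) Almost surely on the event that $\Delta<\infty$ and $w^*$ is the only point of $\mathcal W$ fitting the data, Algorithm 1 succeeds for all small $\epsilon$, with*
$$U\le pL+O(\sqrt L\log L),\qquad D\le\Delta L+O(\sqrt L\log L).$$
*The implied constants depend on the instance.*

*(b) There is a constant $c=c(n,p)$ with the following property. The probability that a protocol succeeds while violating either of*
$$U\ge pL-c\log L,\qquad U+D\ge(p+\Delta)L-c\log L\tag{3.1}$$
*tends to $0$ as $\epsilon\to0$, uniformly over all protocols.*

**Remark 3.2.** In (3.1), $\Delta$ is the value for the data set actually drawn. No protocol beats Algorithm 1 to leading order even on a fixed small fraction of instances. The two inequalities together also show that Algorithm 1 minimizes $\lambda U+D$ to leading order for every $\lambda\ge1$. It is therefore optimal whenever uplink bits are at least as expensive as downlink bits.

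**Remark 3.3.** Part (a) requires the symmetries of the network to be removed. This can be done by freezing one weight per hidden unit and taking $\mathcal W$ to be a small ball, much as [1] starts from a good initial point. Biases can be included as well. A worker replaces $(x_i,y_i)$ by $(t x_i,t,t y_i)$ for a private random $t\in[1,2]$, which gives an equivalent problem without biases.

**Remark 3.4.** Let $\phi_w(x)=\sum_{j\le h}\max(0,\langle w_j,x\rangle)$, so that $p=hd$. If $s_i\in\{0,1\}^h$ is the activation vector of sample $i$, then $\rho(T)=d\cdot\operatorname{rank}(s_i)_{i\in T}$. Suppose each worker has $m$ samples and the condition of (a) holds.

- If each worker's activation vectors are linearly independent (so $m\le h$), then $\delta(T)=(d-1)|T|$ and $p+\Delta=pd$. This is the cost of uploading $p$ normalized samples $x_i/y_i$, so nothing beats sending raw data.
- Suppose instead that $m>h$ and $\operatorname{rank}(s_i)_{i\in T}\ge h|T|/m$ for all $T\subseteq I_k$. Then $\delta(T)\ge(p/m-1)|T|$, so $p+\Delta\ge p^2/m$. Equality holds if some $p/m$ workers together have $r=p$.

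### 3.2 Trading downlink for uplink for a single ReLU

We now return to the model of [1]. Let $m_k$ be the number of positive labels at worker $k$, and order the workers so that $m_1\ge\dots\ge m_K$. A set with $j\ge1$ positive labels has $\rho=d$ and $r=\min(j,d)$. A set with none has $\rho=r=0$. Theorem 3.1 therefore takes the following form.

**Corollary 3.5.** *Suppose $\sum_km_k\ge d$, and let $\kappa$ be the least integer with $m_1+\dots+m_\kappa\ge d$. The optimal value of $U+D$ is*
$$\Big(d+\sum_{k\le\kappa}(d-m_k)_++o(1)\Big)L,$$
*and it is attained with $U=(d+o(1))L$.*

**Remark 3.6.** Take Gaussian features, $n\ge3d$, and $m=n/K$ samples per worker with $\log K\ll m\ll d$. Then every $m_k$ is close to $m/2$, and the constant is $(2+o(1))Kd^2/n$. For $n\asymp d$, the order $Kd$ of the traffic in QSGD cannot be improved, although its uplink is larger than necessary by a factor of at least order $K$.

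In Corollary 3.5 almost all of the cost falls on the downlink. The next theorem gives the price of moving it to the uplink.

**Theorem 3.7.** *Let $w^*$ be uniform on the unit ball, and let the features be independent $\mathcal N(0,I)$ vectors, independent of $w^*$. Let $n\ge d$ and $\epsilon\le1/2$, and put $\bar m=\min(d,\max_km_k)$. For every protocol, with probability at least $1-2e^{-n}$, either the protocol fails or*
$$U+\bar mD\ \ge\ d(d-\bar m+1)L-Cn(n+\log L).\tag{3.2}$$
*Here $C$ is a numerical constant.*

**Remark 3.8.** The leading term of (3.2) is sharp. In Algorithm 1, any worker may instead upload the coefficients of the affine map $\psi_k$ with $L+O(\log L)$ bits each, and let the master evaluate it. Suppose $m_1=\dots=m_\kappa=\bar m$ divides $d$. In either mode a worker contributes $(\bar m(d-\bar m+1)+o(1))L$ to $U+\bar mD$. So (3.2) is attained to leading order for every assignment of modes. In the regime of Remark 3.6 it is attained up to a factor $1+o(1)$, and one downlink bit is worth about $m/2$ uplink bits. For unequal $m_k$ in a fixed dimension, we do not determine the whole trade-off curve exactly.

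**Remark 3.9.** If $n\asymp d$ and $\bar m\le d/2$, then (3.2) is informative as soon as $\epsilon$ is below a constant. Any method whose uplink is much smaller than $d^2L$, the size of the raw data, must then use $\Omega(KdL)$ downlink bits when the samples are divided evenly.

## 4 Numerical examples

In this section we evaluate our formulas at the sizes used in the Amazon EC2 experiments of [1]. We have not run experiments. Both scenarios there have $d=4000$ and 500 samples per worker. For simplicity we set every $m_k$ to its mean 250, so that $\kappa=16$. The table lists the optimal numbers of bits per binary digit of accuracy as $\epsilon\to0$.

| Setting | Uplink | Downlink | Reference |
|---|---|---|---|
| Separate links | 4,000 | 60,000 | Corollary 3.5 |
| Negligible downlink | 15,004,000 | 0 | Theorem 3.7 |
| Broadcast counted once | 4,000 | 3,750 | Proposition A.1 |

For scale, one iteration with 40 workers and 8-bit gradients uploads 1,280,000 bits. The table describes limits and is not a recommendation for practice. Step 1 of Algorithm 1 costs about $3ndb$ bits, which becomes negligible only far beyond floating point precision.

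## 5 Related work

Gradient descent for a planted ReLU was analyzed in [3], and its stochastic and quantized variants in [1]. These papers bound the cost of particular algorithms.

Lower bounds on bits for distributed optimization begin with Tsitsiklis and Luo [4], whose counting argument gives the first inequality in (3.1). Alistarh and Korhonen [5] prove a bound of order $Kd\log(1/\epsilon)$ for small $\epsilon$. Their workers hold quadratics with different minimizers, so every worker affects the answer. In a planted model all workers share a minimizer and many can be ignored, so that argument does not apply.

Vempala, Wang and Woodruff [6] and Ghadiri et al. [7] treat worst-case linear systems and least squares up to logarithmic factors. Statistical lower bounds such as [8] rely on noise in the observations. For noiseless linear problems there are quadratic space and communication bounds [9], and a recent memory–sample bound with the right dependence on $\log(1/\epsilon)$ [10]. Limits on downlink compression for restricted classes of gradient methods appear in [11, 12]. To our knowledge, the exact constant in Theorem 3.1 and the trade-off in Theorem 3.7 were not known even for linear equations.

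Abelson [13] and Luo and Tsitsiklis [14] count real-valued messages under the assumption that they are smooth functions of the inputs. Our $\rho(T)$ is the rank of a mixed Hessian, as in Abelson's bound. Their arguments differentiate the messages, so they do not cover rounding, hashing or other digital operations. Our $r(T)$ is the batch functional dimension of [15].

The closest techniques are those of [7]. That paper obtains a discrepancy bound for testing approximate orthogonality from the spherical Radon transform. Lemma 6.2 below is a smoothing estimate of the same general kind, and its proof follows the Fourier method of projection theory [16]. What we add is a decomposition over subsets of samples with the exact exponent for each subset, and an accounting that loses no constant factor when summed over workers. Algorithm 1 is a form of iterative refinement. The idea of transmitting only the digits that matter in each round appears in [7], and the modular reply is a scalar form of Wyner–Ziv coding [17].

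## 6 Proofs

### 6.1 Convergence of Quantized Elimination (Proof of Theorem 3.1(a))

In this subsection $C$ depends on the instance and $L$ is large. Almost surely the instance is regular and interior to its cube.

The label gradients have rank $p$, the set $\mathcal W$ is compact, and the fit is unique. Hence
$$\|w-w^*\|\le C\max_i|\phi_w(x_i)-y_i|\qquad\text{for all }w\in\mathcal W.$$
Rounding the data changes every residual by at most $C\eta_3$, uniformly on $\mathcal W$. Therefore $\|w_2-w^*\|\le C\eta_3\le\eta_2$. The master thus announces the correct cube, and $A$ and $J$ are within $C\eta_3$ of $\psi'(v(w^*))$ and $G'(w^*)$.

Suppose $\|w_t-w^*\|\le\eta_t$ for some $t\ge2$. Then $\|\bar v_t-v(w^*)\|\le C\eta_t$. By (2.2), $\|\psi(\bar v_t)-e(w_t)\|\le C\eta_t$, which is less than $b\eta_t/4$. So the master picks the correct representative, and $\|\tilde\psi_t-\psi(\bar v_t)\|\le C\eta_{t+1}/b$. By Taylor's theorem, the bracket in (2.3) equals
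$$G'(w^*)(w_t-w^*)+O\big(\eta_{t+1}/b+\eta_t^2+\eta_3\eta_t\big).$$
It follows that
$$\|w_{t+1}-w^*\|\le C(\eta_{t+1}/b+\eta_2\eta_t)\le\eta_{t+1}.$$
By induction the output has error at most $\epsilon$.

Step 1 and the transmission of $\bar v_2$ cost $O(b)$ bits. Every later downlink entry is an integer of size at most $C2^b$ in units of $\eta_t$. Every uplink entry is one of $b^22^b$ residues. Each therefore costs $b+O(\log b)$ bits. There are at most $L/b$ rounds, each with $\Delta$ downlink entries and $p$ uplink entries. This gives the stated bounds. ∎

### 6.2 The lower bound for networks (Proof of Theorem 3.1(b))

We split the $pL$ bits that the master learns into shares $\Lambda_k$, one for each worker. We then show that a worker can convey the last digits of a set of labels only if its link carries, on top of $\Lambda_k$, about $L$ times the deficiency of some set containing them. Finally, the labels whose last digits are conveyed must have rank $p$.

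*Reductions.* Our estimates are uniform over deterministic protocols, so we may fix all random seeds. We extend the workers' rules measurably to arbitrary real data and arbitrary link histories.

The regular instances are covered by countably many products of small cubes $B\times B_1\times\dots\times B_n$. Here "small" means that the patterns and ranks are constant, and that the finitely many coordinate systems used below exist, on a neighborhood of the product. Since the instance has a density, it suffices to prove the claim for the uniform law on one such product. Constants $C$ may depend on this product.

*Transcripts.* Let $\Pi$ be the complete record of a run that halts, and let $\pi_k$ be the string of bits on link $k$. Then $U+D=\sum_k|\pi_k|$. For a string $\pi$, let $F_{k,\pi}$ be the indicator that the data of worker $k$ agree with all bits of $\pi$ that it is due to send. Put
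$$g_{k,\pi}(w)=\mathbb E[F_{k,\pi}\mid w^*=w].$$
The workers are independent given $w^*$. So for records consistent with the master's rule,
$$\mathbb P(\Pi\mid w)=\prod_kg_{k,\pi_k}(w),\qquad\text{and}\qquad\mathbb P(\pi_k=\pi\mid w)\le g_{k,\pi}(w).\tag{6.1}$$

**Lemma 6.1.** *Suppose every ball of radius $\epsilon$ contains $w^*$ with probability at most $C_0\epsilon^p$. Let $Q\ge0$ satisfy $\sum_\Pi Q(\Pi)\le1$. Then*
$$\mathbb P\big(\text{success and }\ \mathbb P(\Pi\mid w^*)\le2^{pL-t}Q(\Pi)\big)\le C_02^{-t}.$$

Indeed, $\Pi$ determines $\hat w$, so this probability is at most $\sum_\Pi2^{pL-t}Q(\Pi)\,C_0\epsilon^p$.

The choice $Q(\Pi)=2^{-U}$ is allowed, since it is the law of $\Pi$ when the workers answer by coin flips. With $t=\log L$ this proves the first inequality in (3.1).

*The part a worker can solve alone.* We use Rado's theorem in its defect form [18]. For subspaces $(V_i)_{i\in T}$, the largest rank of a family of vectors $v_i\in V_i$ is $\min_{S\subseteq T}\big(\dim\sum_{i\in S}V_i+|T\setminus S|\big)$. The gradient of the $i$th label is $\sum_jx_{ij}\nabla a_{ij}$, and ranks are generic at a regular instance. Hence
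$$r(T)=|T|+\min_{S\subseteq T}\big(\rho(S)-|S|\big).$$

Fix a worker and drop the index $k$. Let $I^0$ be a largest subset of $I$ minimizing $\rho(S)-|S|$, and let $I^1=I\setminus I^0$. For $T\subseteq I^1$ the last formula gives $r(T\cup I^0)=\rho(I^0)+|T|$. Therefore
$$\delta(T\cup I^0)=\rho(T\cup I^0)-\rho(I^0)-|T|,\qquad\text{and this is at least }1\text{ if }T\ne\emptyset.\tag{6.2}$$

Let $u(w)$ consist of $\rho(I^0)$ entries of $(a_i)_{i\in I^0}$ with independent gradients. All slopes in $I^0$ are functions of $u$. So the worker's data are a function of
$$z=\big(u,\ (x_i)_{i\in I},\ (y_i)_{i\in I^1}\big).$$
Since $r(I)=\rho(I^0)+|I^1|$, the $w$-gradients of $u$ and of the labels in $I^1$ are independent. Thus $z$ has a density.

Take a box $\mathcal A$ that contains the range of $z$ and whose $x_i$-sides are the cubes $B_i$. Let $\bar g_\pi$ be the probability that $F_\pi=1$ when $z$ is uniform on $\mathcal A$. Strings with $\bar g_\pi=0$ almost surely do not occur. Define
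$$\Lambda_k=\log\big(g_{k,\pi_k}(w^*)/\bar g_{k,\pi_k}\big).$$
The function $Q(\Pi)=\prod_k\bar g_{k,\pi_k}$ is the law of $\Pi$ when the workers run on independent uniform $z$'s. By Lemma 6.1, outside an event of probability $O(1/L)$, success implies
$$\sum_k\Lambda_k\ge pL-\log L.\tag{6.3}$$

*Separating the last digits.* Let $\ell_0=\lfloor L-\log L\rfloor$ and $\tau=2^{-\ell_0}$. Fix a real Schwartz function $\sigma$ with $0\le\hat\sigma\le1$ and $\hat\sigma=1$ on $[-1,1]$. Let $M_i$ denote convolution in the variable $y_i$ with $\tau^{-1}\sigma(\cdot/\tau)$. For $T\subseteq I^1$ define
$$F_\pi^T=\prod_{i\in T}(\mathrm{Id}-M_i)\prod_{i\in I^1\setminus T}M_i\ (F_\pi1_{\mathcal A}),\qquad g_\pi^T(w)=\mathbb E[F_\pi^T(z)\mid w^*=w].$$
Then $g_\pi=\sum_Tg_\pi^T$. Put
$$\gamma(T)=\min\{\delta(S):T\cup I^0\subseteq S\subseteq I\}.$$
The following lemma, proved in Section 6.2.1, is the main estimate.

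**Lemma 6.2.** *For all $\pi$ and $T$, we have $\ \mathbb E\big[g_\pi^T(w^*)^2\big]\le CL^n\,\tau^{\gamma(T)}\,\bar g_\pi$.*

For each worker, let $T_k$ maximize $|g^T_{k,\pi_k}(w^*)|$ over $T$, with ties broken by a fixed rule. Let $\gamma_k=\gamma(T_k)$. Then
$$g_{k,\pi_k}(w^*)\le2^n\,|g_{k,\pi_k}^{T_k}(w^*)|.\tag{6.4}$$
Set $N=p(K+1)L$. By (6.1), (6.4) and Lemma 6.2,
$$\mathbb E\Big[2^{\Lambda_k+\gamma_k\ell_0-|\pi_k|}\,1_{\{|\pi_k|\le N\}}\Big]\le\sum_{|\pi|\le N}\sum_T2^{\gamma(T)\ell_0-|\pi|}\,\frac{4^n\,\mathbb E[(g_{k,\pi}^T)^2]}{\bar g_{k,\pi}}\le CL^n\sum_{|\pi|\le N}2^{-|\pi|}\le CL^{n+1}.$$
By Markov's inequality, outside an event of probability $O(1/L)$, every $k$ satisfies
$$|\pi_k|>N\qquad\text{or}\qquad|\pi_k|\ge\Lambda_k+\gamma_k\ell_0-(n+2)\log L.\tag{6.5}$$

*The selected samples have full rank.* We need one more lemma, proved in Section 6.2.2.

**Lemma 6.3.** *Let $r(S)<p$, and add independent Cauchy noise of scale $\tau$ to every label outside $S$. Then any estimator based on all features and labels succeeds with probability at most $C\epsilon/\tau$.*

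Fix sets $T_1^\circ,\dots,T_K^\circ$ such that $S^\circ=\bigcup_k(T_k^\circ\cup I_k^0)$ has $r(S^\circ)<p$. By (6.1) and (6.4), the probability of success with $T_k=T_k^\circ$ for all $k$ is at most
$$C\sum_\Pi\mathbb E\Big[1_{\{\|\hat w(\Pi)-w^*\|\le\epsilon\}}\prod_k|g_{k,\pi_k}^{T_k^\circ}(w^*)|\Big].\tag{6.6}$$
Expand the factors $\mathrm{Id}-M_i$ and use $|\sigma(t)|\le C/(1+t^2)$. This gives
$$|g_\pi^T|\le C\sum_{T'\subseteq T}\tilde g_\pi^{T'},$$
where $\tilde g_\pi^{T'}(w)$ is the conditional probability that $F_\pi=1$ after Cauchy noise of scale $\tau$ is added to the labels in $I^1\setminus T'$.

A product $\prod_k\tilde g_{k,\pi_k}^{T'_k}$ is the conditional law of $\Pi$ when the protocol runs on such noisy data. In each of these finitely many experiments, the exact labels form a subset of $S^\circ$. Lemma 6.3 therefore bounds (6.6) by $C\epsilon/\tau\le C/L$. Summing over the choices of $(T_k^\circ)$, we conclude that outside an event of probability $O(1/L)$, success implies
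$$r\Big(\bigcup_k(T_k\cup I_k^0)\Big)=p.\tag{6.7}$$

*Conclusion.* If $\Delta=\infty$, then (6.7) is impossible, so success has probability $O(1/L)$. Otherwise $\Delta\le Kp$. By (6.7), the sets attaining $\gamma_1,\dots,\gamma_K$ are feasible in (2.1), so $\sum_k\gamma_k\ge\Delta$. If some $|\pi_k|$ exceeds $N$, then $U+D\ge(p+\Delta)L$. If not, we sum (6.5) and use (6.3) to get
$$U+D\ge pL+\Delta\ell_0-\big(K(n+2)+1\big)\log L.$$
Since $K\le n$, this is the second inequality in (3.1). ∎

#### 6.2.1 Proof of Lemma 6.2

Write $z=(\omega,x,y)$, where $\omega=(u,(x_i)_{i\in I^0})$, and $x$ and $y$ collect the features and labels in $I^1$. Let $H$ be $F_\pi^T$ convolved in $y$ with a Gaussian. As its variance tends to zero, $H\to F_\pi^T$ boundedly and almost everywhere. Since $z$ has a density, it suffices to prove the bound with $H$ in place of $F_\pi^T$, uniformly in the variance.

Let $\hat H(\omega,\xi,\zeta)$ be the Fourier transform of $H$ in $(x,y)$. We use three facts:

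- $\|H\|_2^2\le C\bar g_\pi$, since all the Fourier multipliers lie in $[0,1]$.
- $H$ vanishes for $x$ outside a fixed box.
- $\hat H$ vanishes unless $\zeta\in Z=\{\zeta:|\zeta_i|\ge2^{\ell_0}\text{ for all }i\in T\}$.

*Spread of the slopes.* Disintegrate Lebesgue measure on $B$ as $\int\mu_u\,du$, where $\mu_u$ is carried by the fiber $\{w:u(w)=u\}$. For $\zeta\in\mathbb R^{I^1}$ write $\zeta a(w)=(\zeta_ia_i(w))_{i\in I^1}$, and define
$$S_\ell=\{i\in I^1:|\zeta_i|\ge2^\ell\},\qquad V(\zeta)=2^{-\sum_{\ell\ge1}(\rho(S_\ell\cup I^0)-\rho(I^0))}.$$
We claim that for almost every $u$, all $\zeta$, and every unit cube $\mathcal C$,
$$\mu_u\{w:\zeta a(w)\in\mathcal C\}\le CV(\zeta).\tag{6.8}$$

To see this, order $I^1$ by decreasing $|\zeta_i|$. Starting from $u$, go through the slopes in this order, and add every entry whose gradient is independent of those already chosen. Say sample $i$ supplies $b_i$ entries. Each $S_\ell$ is an initial segment of the order, so
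$$\sum_{i\in S_\ell}b_i=\rho(S_\ell\cup I^0)-\rho(I^0).$$
Complete the chosen functions to a coordinate system near $B$. Only finitely many systems arise, one for each order. In the coordinates other than $u$, the measure $\mu_u$ has bounded density and bounded support. The event in (6.8) confines each coordinate supplied by sample $i$ to an interval of length $C/\max(1,|\zeta_i|)$. Multiplying these lengths proves the claim.

*The Fourier estimate.* Fix $\omega$, and for $w$ in the corresponding fiber put
$$R(w)=\int H\big(\omega,x,(\langle a_i(w),x_i\rangle)_{i\in I^1}\big)\,dx=(2\pi)^{-|I^1|}\int_Z\hat H(\omega,-\zeta a(w),\zeta)\,d\zeta.$$
The second equality is Fourier inversion in $y$.

Let $\chi$ be a smooth compactly supported function equal to 1 on the $x$-box. Since $H=\chi H$, the Cauchy–Schwarz inequality gives
$$|\hat H(\omega,\xi',\zeta)|^2\le C\int|\hat H(\omega,\xi,\zeta)|^2\,|\hat\chi(\xi'-\xi)|\,d\xi.$$
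Take $\xi'=-\zeta a(w)$ and integrate against $\mu_u$. By (6.8) and the rapid decay of $\hat\chi$,
$$\int|\hat H(\omega,-\zeta a(w),\zeta)|^2\,\mu_u(dw)\le CV(\zeta)\int|\hat H(\omega,\xi,\zeta)|^2\,d\xi.$$
Minkowski's inequality, Cauchy–Schwarz in $\zeta$, and Plancherel's theorem now yield
$$\int R^2\,d\mu_u\le C\Big(\int_ZV\Big)\,\|H(\omega,\cdot,\cdot)\|_2^2.$$
Up to a constant, $\mathbb E[H(z)\mid w^*=w]$ is the average of $R(w)$ over $(x_i)_{i\in I^0}$. Applying Jensen's inequality and integrating over $\omega$, we obtain
$$\mathbb E\big[(g_\pi^T)^2\big]\le C\,\bar g_\pi\int_ZV.$$

*Summing over frequencies.* The set of $\zeta$ with a prescribed sequence $(S_\ell)_{\ell\ge1}$ has volume at most $C2^{\sum_\ell|S_\ell|}$. By (6.2), its contribution to $\int_ZV$ is at most
$$C\,2^{-\sum_{\ell\ge1}\delta(S_\ell\cup I^0)}.$$
For $\zeta\in Z$ and $\ell\le\ell_0$ we have $S_\ell\supseteq T$, so the $\ell$th term of the sum is at least $\gamma(T)$. Every later nonempty $S_\ell$ adds at least 1, again by (6.2). At most $(\ell_0+j+1)^n$ sequences have exactly $j$ nonempty sets after index $\ell_0$. Hence
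$$\int_ZV\le C\,2^{-\gamma(T)\ell_0}\sum_{j\ge0}(\ell_0+j+1)^n\,2^{-j}\le CL^n\tau^{\gamma(T)}.\qquad∎$$

#### 6.2.2 Proof of Lemma 6.3

Choose $r(S)$ labels in $S$ with independent gradients. Together with $X$ and $p-r(S)\ge1$ suitable entries of $w$, they form a coordinate system $(X,s,t)$, where $t$ is the last of these entries. We may assume that the system is defined on a box containing the image of our product of cubes. Let $\mathcal J$ be the $t$-side of this box. Since $r(S)$ is constant, no label in $S$ depends on $t$.

Let $q(\tilde y\mid X,s,t)$ be the density of the noisy labels. Moving $t$ by at most $\tau$ moves each label by at most $C\tau$. This changes a Cauchy density of scale $\tau$ by a bounded factor. So for small $\tau$,
$$q(\tilde y\mid X,s,t)\le\frac C\tau\int_{\mathcal J}q(\tilde y\mid X,s,t')\,dt'.$$
The estimate is a function of $(X,s,\tilde y)$. For fixed values of these variables, success confines $t$ to an interval of length $2\epsilon$. Integrating first over $t$, then over $\tilde y$, and then over $(t',X,s)$ gives the bound $C\epsilon/\tau$. ∎

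### 6.3 The trade-off for a single ReLU (Proof of Theorem 3.7)

In this subsection all constants are numerical. We again fix the random seeds.

*A symmetric model.* For a fixed set $P$ of samples, consider the following model. The vector $w$ has density $c_d(1+\|w\|^2)^{-(d+1)/2}$, so that the line through $(w,-1)$ is uniformly distributed in $\mathbb R^{d+1}$. Given $w$, the samples are independent. For $i\in P$, the pair $(x_i,y_i)$ is a standard Gaussian vector in the hyperplane orthogonal to $(w,-1)$. For $i\notin P$, we take $x_i\sim\mathcal N(0,I)$ and $y_i=0$.

Let $\beta_j$ be the volume of the unit ball in $\mathbb R^j$. The number $1/c_d$ is the area of a unit hemisphere in $\mathbb R^{d+1}$, so $1/(d+1)\le c_d\beta_d\le1$. In particular, Lemma 6.1 holds in this model with $C_0=1$.

For $i\in P$ we have $y_i=\langle w,x_i\rangle$, and the density of $x_i$ relative to $\mathcal N(0,I)$ is $\sqrt{1+\|w\|^2}\,e^{-y_i^2/2}$. In the true model, a chi-square tail bound gives $\sum_iy_i^2\le5n$ with probability at least $1-e^{-n}$. On this event, and when $P$ is the set of positive labels, the true density of $(w,X)$ is at most $2^{C_1n}$ times the symmetric one. There are $2^n$ choices of $P$. So it suffices to show that in each symmetric model, with $m_k=|P\cap I_k|$, the probability of success without (3.2) is at most $2^{-(C_1+1)n}e^{-n}$.

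In the symmetric model define $F_{k,\pi}$, $g_{k,\pi}$ and $\Lambda_k$ as before, now with $\bar g_{k,\pi}=\mathbb EF_{k,\pi}$.

*A moment bound.* We use the Busemann–Straus–Grinberg inequality, in the form given by [19, Theorem 1.2]. For a bounded Borel set $S\subset\mathbb R^{d+1}$ and a uniformly random subspace $Y$ of dimension $1\le j\le d$,
$$\mathbb E\big(\operatorname{vol}_j(S\cap Y)/\beta_j\big)^{d+1}\le\big(\operatorname{vol}(S)/\beta_{d+1}\big)^j.$$
Let $f\ge0$ be a bounded function of lines, and let $\mathcal Rf(Y)$ be its mean over the lines in $Y$. Applying the inequality to the star-shaped set with radial function $f^{1/j}$ gives
$$\|\mathcal Rf\|_{d+1}\le\|f\|_{(d+1)/j}.\tag{6.9}$$

Consider a worker with $1\le m=m_k<d$. Let $Y$ be the orthogonal complement of its vectors $(x_i,y_i)$, $i\in P\cap I_k$. This is a uniformly random subspace of dimension $j=d+1-m$. By symmetry, given the worker's data, the line through $(w,-1)$ is uniform in $Y$. Take $f=g_\pi^{j/m}$. By Hölder's inequality and (6.9),
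$$\mathbb Eg_\pi^{(d+1)/m}=\mathbb E[F_\pi f]=\mathbb E[F_\pi\,\mathcal Rf(Y)]\le\bar g_\pi^{\,d/(d+1)}\big(\mathbb Eg_\pi^{(d+1)/m}\big)^{j/(d+1)}.$$
Rearranging gives
$$\mathbb Eg_\pi^{(d+1)/m}\le\bar g_\pi^{\,d/m}.\tag{6.10}$$

*Accounting.* Let $D(\pi)$ count the downlink bits in $\pi$, and let $D_k=D(\pi_k)$. Over strings of a given length, the numbers $2^{-D(\pi)}\bar g_\pi$ sum to 1, since they describe the worker talking to a partner who flips coins. Let $N=d(d+1)L$, and abbreviate $g_k=g_{k,\pi_k}(w)$ and $\bar g_k=\bar g_{k,\pi_k}$. By (6.1) and (6.10),
$$\mathbb E\Big[g_k^{(d+1-m)/m}\,\bar g_k^{\,-(d-m)/m}\,2^{-D_k}\,1_{\{|\pi_k|\le N\}}\Big]\le\sum_{|\pi|\le N}2^{-D(\pi)}\bar g_{k,\pi}\le N+1.$$
So, outside an event of probability $(N+1)2^{-t}$, either $|\pi_k|>N$, which already implies (3.2), or
$$(d-m_k)\Lambda_k\le m_k(D_k+t)+\log(1/g_k).$$
In the second case,
$$(d-\bar m)\Lambda_k\le\bar mD_k+m_kt+\log(1/g_k).\tag{6.11}$$
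Indeed, this follows from $m_k\le\bar m$ if $\Lambda_k\ge0$, and it is trivial otherwise. Inequality (6.11) is also trivial if $m_k=0$, since then $\Lambda_k=0$, and if $m_k\ge d$, since then $\bar m=d$.

Now apply Lemma 6.1 with $Q=\prod_k\bar g_k$ and with $Q=2^{-U}$. Outside an event of probability $2^{1-t}$, success implies
$$\sum_k\Lambda_k\ge dL-t,\qquad\sum_k\log(1/g_k)\le U-dL+t.$$
Summing (6.11) over $k$, we arrive at
$$U+\bar mD\ge(d-\bar m+1)(dL-t)-nt.$$
The exceptional probability is at most $(K(N+1)+2)2^{-t}$. Since $K,d\le n$, the choice $t=C_2(n+\log L)$ makes it small enough and gives (3.2). ∎

## References

[1] S. M. Mousavi Kalan, M. Soltanolkotabi and A. S. Avestimehr, "Fitting ReLUs via SGD and quantized SGD," arXiv:1901.06587, 2019.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," NeurIPS, 2017.

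[3] M. Soltanolkotabi, "Learning ReLUs via gradient descent," NeurIPS, 2017.

[4] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," J. Complexity, 1987.

[5] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[6] S. S. Vempala, R. Wang and D. P. Woodruff, "The communication complexity of optimization," SODA, 2020.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," STOC, 2024.

[8] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

[9] Y. Dagan, G. Kur and O. Shamir, "Space lower bounds for linear prediction in the streaming model," COLT, 2019.

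[10] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[11] K. Gruntkowska, A. Tyurin and P. Richtárik, "Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity," arXiv:2402.06412.

[12] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[13] H. Abelson, "Lower bounds on information transfer in distributed computations," J. ACM, 1980.

[14] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," J. ACM, 1993.

[15] J. E. Grigsby, K. Lindsey, R. Meyerhoff and C. Wu, "Functional dimension of feedforward ReLU neural networks," arXiv:2209.04036.

[16] Y. Peres and W. Schlag, "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," Duke Math. J., 2000.

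[17] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," IEEE Trans. Inf. Theory, 1976.

[18] R. Rado, "A theorem on independence relations," Quart. J. Math., 1942; H. Perfect, "A generalization of Rado's theorem on independent transversals," Proc. Cambridge Philos. Soc., 1969.

[19] S. Dann, G. Paouris and P. Pivovarov, "Bounding marginal densities via affine isoperimetry," arXiv:1501.02048.

## Appendix

On some platforms one transmission from the master reaches every worker. Suppose then that each bit from the master is heard by all workers and is counted once, while uplink bits remain private. The history $\pi_k$ of worker $k$ now consists of all the master's bits interleaved with its own.

**Proposition A.1 (Broadcast downlink).** *In the setting of Corollary 3.5, the optimal value of $U+D$, in the sense of Theorem 3.1, is $\big(d+(d-m_\kappa)_++o(1)\big)L$.*

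*Proof.* For the upper bound, use workers $1,\dots,\kappa$, and let $v_k$ be the first $(d-m_k)_+$ coordinates of $w$. The required minors are almost surely nonzero. These blocks are nested, so it suffices to broadcast the longest one.

For the lower bound, the proofs of (6.5) and (6.7) are unchanged. We now have $|\pi_k|=D+U_k$, where $U_k$ is the uplink of worker $k$. Apply Lemma 6.1 with
$$Q(\Pi)=\bar g_{k,\pi_k}\,2^{-(U-U_k)},$$
which is the law of $\Pi$ when worker $k$ runs on a uniform $z$ and the others flip coins. Since $\mathbb P(\Pi\mid w)\le g_{k,\pi_k}(w)$, outside an event of probability $O(1/L)$ success implies $\Lambda_k+U-U_k\ge dL-\log L$. Combining this with (6.5) gives
$$U+D\ge(d+\gamma_k)L-O(\log L)\qquad\text{for every }k.$$
By (6.7), the sets attaining $\gamma_1,\dots,\gamma_K$ contain at least $d$ positive labels in total. So the set of some worker $k\ge\kappa$ contains a positive label. For this worker, $\gamma_k\ge(d-m_k)_+\ge(d-m_\kappa)_+$. ∎
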